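# A SHORT CONVERGENCE PROOF FOR THE PRIMAL-DUAL STEEPEST DESCENT ALGORITHM ON STRONGLY CONVEX-CONCAVE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu proved that six variants of the primal-dual steepest descent algorithm converge linearly, from the first iteration on, for constrained minimax problems whose saddle function is $C^2$, is uniformly strongly convex-concave, and has a bounded mixed Hessian. This paper gives a short, self-contained proof under the same assumptions. The duality gap between a point and the best response to it is split into two nonnegative parts. A step of length $\alpha$ leaves at most $1-\alpha$ times the first part plus $\sigma\alpha$ times the second, where $\sigma$ is the coupling constant of the problem. Convergence of all six variants follows from this one observation, with ratios no larger than Zhu's. The asymptotic rates for the perfect and adaptive line searches follow by applying it to a smaller feasible set.

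**Keywords.** Minimax problem, saddle function, primal-dual steepest descent, duality gap, linear convergence.

## 1. Introduction.

Consider a real-valued function $L(u,v)$, convex in $u$ and concave in $v$, on the product of nonempty closed convex sets $U\subset\mathbb R^n$ and $V\subset\mathbb R^m$. It gives rise to the pair of problems

$$(\mathcal P)\qquad \text{minimize } f(u):=\sup_{v\in V}L(u,v)\ \text{ over } U,$$

$$(\mathcal Q)\qquad \text{maximize } g(v):=\inf_{u\in U}L(u,v)\ \text{ over } V.$$

One always has $g(v)\le L(u,v)\le f(u)$, and $(u,v)$ is a saddle point exactly when the *gap* $f(u)-g(v)$ vanishes.

The primal-dual steepest descent algorithm (PDSD) originates in the work of Zhu and Rockafellar [1] on extended linear-quadratic programming. Zhu added further variants in [2], and in [3] carried them over to uniformly strongly convex-concave $C^2$ functions with bounded mixed Hessian. The main result there [3, Theorems 3.3 and 3.4] is the global linear convergence of all six variants. It rests on a one-step estimate with the quadratic factor $1-\alpha+\sigma\alpha^2$. That estimate is obtained from three mean value expansions, first-order optimality conditions, and the maximization of a quadratic form through an inverse Hessian. Four set-valued mappings track the intermediate points of the expansions, for later use in the asymptotic analysis.

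We know of no other proof in this generality, but there is closely related work for linear cross terms. In that case the primal step is a generalized conditional gradient step, and $f$ is a strongly convex function plus a function with Lipschitz gradient. From this splitting Peña [4] obtains the same quadratic factor, as do R. Zhao and Q. Zhu [5] for a method that averages both variables. In their analysis of dual coordinate ascent, also for linear coupling, Shalev-Shwartz and Zhang [6, Lemma 1] cancel the quadratic error against the surplus in the strong convexity inequality. We borrow that use of the surplus, and with it the trial step $1/(1+\sigma)$. Measuring progress by the gap at a frozen dual point is as in [4, Proposition 1].

Like Zhu, we estimate one step and then turn to the step length rules and the updates. The simplification is that the quadratic factor gives way to

$$\max\{1-\alpha,\ \sigma\alpha\},$$

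which comes from adding two inequalities between values of $L$. No expansions, optimality conditions, matrix inverses, conjugate functions or set-valued mappings are needed. One short argument then covers the six variants. No minimax theorem is needed either, since the same estimate produces the saddle point.

Section 2 states the assumptions and the algorithm. Section 3 proves global convergence, and Section 4 deduces the asymptotic rates. Section 5 contains remarks on linear cross terms, which the proofs do not use. Norms are Euclidean, and $[w_1,w_2]$ is the segment joining $w_1$ and $w_2$.

## 2. The Primal-Dual Steepest Descent Algorithm.

We work throughout under the hypothesis of [3].

**Assumption 2.1** (blanket assumption). *The function $L$ is $C^2$ on an open set containing $U\times V$, and*

$$a:=\inf_{U\times V}\lambda_{\min}(\nabla^2_{uu}L)>0,\qquad b:=\inf_{U\times V}\lambda_{\min}(-\nabla^2_{vv}L)>0,\qquad M:=\sup_{U\times V}\|\nabla^2_{uv}L\|<\infty .$$

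The *coupling constant* is
$$\sigma:=M^2/(ab).$$
In [3] the numbers $a,b,M,\sigma$ are written $\lambda_{U,V},\lambda_{V,U},M_{U,V},\tilde\sigma$. A continuous strongly convex function has exactly one minimizer on a nonempty closed convex set. Hence $f$ and $g$ are finite, and the best responses

$$F(u):=\operatorname*{argmax}_{v\in V}L(u,v),\qquad G(v):=\operatorname*{argmin}_{u\in U}L(u,v)$$

are well defined. By *symmetry* we mean the passage from $L$ to $(v,u)\mapsto -L(u,v)$. It exchanges $f,F,a$ with $-g,G,b$ and preserves $M$ and $\sigma$.

We first restate the assumption in terms of function values.

**Proposition 2.2** (elementary inequalities). *For $u,w,x\in U$, $v,y\in V$ and $\alpha\in[0,1]$,*

$$L\big((1-\alpha)u+\alpha w,v\big)\le(1-\alpha)L(u,v)+\alpha L(w,v)-\tfrac a2\alpha(1-\alpha)\|w-u\|^2,\tag{2.1}$$

$$g(v)+\tfrac a2\|u-G(v)\|^2\le L(u,v)\le f(u)-\tfrac b2\|v-F(u)\|^2,\tag{2.2}$$

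$$L(x,y)-L(x,v)\le L(u,y)-L(u,v)+M\|x-u\|\,\|y-v\|.\tag{2.3}$$

*Proof.* Inequality (2.1) is the convexity of $L(\cdot,v)-\frac a2\|\cdot\|^2$. In it take $w=G(v)$ and subtract $g(v)$ from both sides, so that the left side is nonnegative. Dividing by $1-\alpha$ and letting $\alpha\uparrow1$ gives the left half of (2.2). The right half follows by symmetry. Finally, $L(x,y)-L(x,v)-L(u,y)+L(u,v)$ is the integral over $[0,1]^2$ of $\partial_s\partial_tL\big(u+s(x-u),v+t(y-v)\big)$, and this integrand is at most $M\|x-u\|\,\|y-v\|$. $\square$

**Primal-Dual Steepest Descent Algorithm** [3].

**Step 0** (initialization). Pick $u^0\in U$, $v^0\in V$, a step length rule and an update scheme. For rule (iii), also pick $\delta\in(0,1)$. Put $\nu=0$.

**Step 1** (optimality test). Stop if $\min\{f(u^\nu),f(G(v^\nu))\}=\max\{g(v^\nu),g(F(u^\nu))\}$. The points attaining these values then form a saddle point.

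**Step 2** (line search). Write
$$u^\nu(\alpha)=(1-\alpha)u^\nu+\alpha G(F(u^\nu)),\qquad v^\nu(\beta)=(1-\beta)v^\nu+\beta F(G(v^\nu)).$$
Put $\hat u^{\nu+1}=u^\nu(\alpha_\nu)$ and $\hat v^{\nu+1}=v^\nu(\beta_\nu)$, with step lengths given by the chosen rule.

(i) *Perfect:* $\alpha_\nu$ minimizes $f(u^\nu(\alpha))$, and $\beta_\nu$ maximizes $g(v^\nu(\beta))$, over $[0,1]$.

(ii) *Fixed:* $\alpha_\nu=\beta_\nu=\min\{1,1/(2\sigma)\}$, where $1/0=+\infty$.

(iii) *Adaptive:* $\alpha_\nu$ and $\beta_\nu$ are the largest of the numbers $1,\delta,\delta^2,\dots$ that pass the respective tests
$$f(u^\nu(\alpha))-g(F(u^\nu))\le(1-\tfrac\alpha2)\big(f(u^\nu)-g(F(u^\nu))\big),$$
$$f(G(v^\nu))-g(v^\nu(\beta))\le(1-\tfrac\beta2)\big(f(G(v^\nu))-g(v^\nu)\big).$$

**Step 3** (update). Take for $u^{\nu+1}$ the primal candidate with the smaller value of $f$, and for $v^{\nu+1}$ the dual candidate with the larger value of $g$. Ties go to the first candidate.

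1. *Forward feedback:* the candidates are $\hat u^{\nu+1},G(\hat v^{\nu+1})$ and $\hat v^{\nu+1},F(\hat u^{\nu+1})$.
2. *Backward feedback:* the candidates are $\hat u^{\nu+1},G(v^\nu)$ and $\hat v^{\nu+1},F(u^\nu)$.

Increase $\nu$ by one and go to Step 1.

The tests in (iii) are those of [3] with the gap added to both sides. As in [3], a name such as PDSD–2(iii) records the scheme and the rule.

## 3. Global Linear Convergence of the PDSD Algorithm.

Everything rests on the following estimate.

**Lemma 3.1** (splitting the gap). *Let $u\in U$, $v=F(u)$, $\alpha\in[0,1]$ and $x=(1-\alpha)u+\alpha G(v)$. Then*

$$f(x)-g(v)\le\max\{1-\alpha,\ \sigma\alpha\}\,\big(f(u)-g(v)\big).\tag{3.1}$$

*Proof.* Write $f(u)-g(v)=p+q$ with $q=\frac a2\alpha\|G(v)-u\|^2$. By (2.2), both $p$ and $q$ are nonnegative. Since $L(u,v)=f(u)$ and $L(G(v),v)=g(v)$, inequality (2.1) reads

$$L(x,v)-g(v)\le(1-\alpha)\,p.\tag{3.2}$$

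Let $y=F(x)$ and $t=\|y-v\|$. By (2.3) and the right half of (2.2),

$$f(x)-L(x,v)\le-\tfrac b2t^2+M\|x-u\|\,t\le\frac{M^2}{2b}\|x-u\|^2=\sigma\alpha\,q.\tag{3.3}$$

Add (3.2) and (3.3). $\square$

At $\alpha=1/(1+\sigma)$ the factor in (3.1) equals $\sigma/(1+\sigma)<1$. This yields the saddle point by the classical device of perturbing a minimizer of $f$ (cf. Karlin [7]).

**Corollary 3.2** (saddle point and error bound). *There is a unique saddle point $(\bar u,\bar v)$. It satisfies $\bar v=F(\bar u)$, $\bar u=G(\bar v)$, and*

$$a\|u-\bar u\|^2+b\|v-\bar v\|^2\le2\big(f(u)-g(v)\big)\qquad\forall u\in U,\ v\in V.\tag{3.4}$$

*Proof.* The function $f$ is lower semicontinuous as a supremum of continuous functions, and coercive by (2.2). Let $\bar u$ minimize it, and put $\bar v=F(\bar u)$. If the gap $f(\bar u)-g(\bar v)$ were positive, Lemma 3.1 would give an $x$ with $f(x)<f(\bar u)$. So the gap is zero, and (2.2) forces $\bar u=G(\bar v)$. Now (2.2) gives $\frac a2\|u-\bar u\|^2\le f(u)-g(\bar v)$ and $\frac b2\|v-\bar v\|^2\le f(\bar u)-g(v)$. Adding these gives (3.4), which implies uniqueness. $\square$

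Write $\ell=f(\bar u)=g(\bar v)$ and $\varepsilon_\nu=f(u^\nu)-g(v^\nu)$. For $s\ge0$, define $\rho(s)\in[0,1)$ by

$$\rho(s)=\begin{cases}
s/(1+s)&\text{for rule (i)},\\
s&\text{for rules (ii) and (iii), if } s<\frac12,\\
\max\{1-\frac1{2s},\frac12\}&\text{for rule (ii), if } s\ge\frac12,\\
1-\delta/(1+2s)&\text{for rule (iii), if } s\ge\frac12.
\end{cases}$$

**Theorem 3.3** (convergence of the six variants). *Let Assumption 2.1 hold and put $\rho=\rho(\sigma)$. The following statements are true for every iteration that the algorithm performs.*

(a) *The step lengths of rule (iii) exist. They equal $1$ if $\sigma<\frac12$, and exceed $2\delta/(1+2\sigma)$ otherwise.*

(b) *Under either update scheme,*
$$f(u^{\nu+1})-\ell\le\rho\,\big(f(u^\nu)-\ell\big),\qquad \ell-g(v^{\nu+1})\le\rho\,\big(\ell-g(v^\nu)\big).$$

(c) *Under scheme 2,*
$$\varepsilon_{\nu+1}\le\frac{\rho}{2-\rho}\,\varepsilon_\nu .$$

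(d) *With $\gamma=\rho$ under scheme 1 and $\gamma=\rho/(2-\rho)$ under scheme 2,*
$$a\|u^{\nu+1}-\bar u\|^2+b\|v^{\nu+1}-\bar v\|^2\le2\gamma^{\nu+1}\varepsilon_0.$$

*Proof.* We claim that, for $c=g(F(u^\nu))$,

$$f(\hat u^{\nu+1})-c\le\rho\,\big(f(u^\nu)-c\big).\tag{3.5}$$

Rule (i) does at least as well as $\alpha=1/(1+\sigma)$ in (3.1). For rule (ii), substitute its step length in (3.1). For rule (iii), (3.1) shows that $\alpha\in[0,1]$ passes the test whenever $\sigma\alpha\le1-\alpha/2$, that is, whenever $\alpha\le\kappa:=2/(1+2\sigma)$. If $\sigma<\frac12$, then $\alpha_\nu=1$ and (3.1) gives the factor $\sigma$. Otherwise $\kappa\le1$, so $\delta\kappa<\delta^j\le\kappa$ for some integer $j\ge0$. Then $\alpha_\nu>\delta\kappa$, and the test itself gives the factor $1-\delta\kappa/2=\rho$. This proves (3.5) and, with symmetry, part (a).

Because $\rho<1$, inequality (3.5) stays true when $c$ is increased. Also $f(u^{\nu+1})\le f(\hat u^{\nu+1})$. With symmetry again, we obtain

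$$\begin{aligned}
f(u^{\nu+1})-c&\le\rho\,\big(f(u^\nu)-c\big)&&\text{for all } c\ge g(F(u^\nu)),\\
c'-g(v^{\nu+1})&\le\rho\,\big(c'-g(v^\nu)\big)&&\text{for all } c'\le f(G(v^\nu)).
\end{aligned}$$

The choice $c=c'=\ell$ gives (b). Scheme 2 permits the choice $c=g(v^{\nu+1})$, $c'=f(u^{\nu+1})$. The two inequalities then add up to $2\varepsilon_{\nu+1}\le\rho(\varepsilon_\nu+\varepsilon_{\nu+1})$, which is (c). Under both schemes we now have $\varepsilon_{\nu+1}\le\gamma\varepsilon_\nu$, so (d) follows from (3.4). $\square$

It remains to compare constants. Those of [3] are expressed through

$$\theta(s)=\begin{cases}1-s&\text{if } s<\frac12,\\ 1/(4s)&\text{if } s\ge\frac12,\end{cases}\qquad\qquad\tilde\theta(s)=\min\Big\{\frac12,\frac1{4s}\Big\}\le\theta(s).$$

**Corollary 3.4** (Zhu's theorem [3, Theorems 3.3 and 3.4]). *Under Assumption 2.1, let $\zeta=\theta(\sigma)$ for rules (i) and (ii), and $\zeta=\delta\tilde\theta(\sigma)$ for rule (iii). Then (b)–(d) hold with $1-\zeta$ in place of $\rho$, and hence with $(1-\zeta)/(1+\zeta)$ in place of $\rho/(2-\rho)$. The step lengths of rule (iii) exceed $\delta\min\{1,1/(2\sigma)\}$.*

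*Proof.* If $s<\frac12$, then $\rho(s)\le s=1-\theta(s)$. If $s\ge\frac12$, each of the numbers $1+s$, $2s$, $2$ and $1+2s$ is at most $4s$. In both cases,

$$\rho(s)\le1-\theta(s)\ \text{ for rules (i), (ii)},\qquad \rho(s)\le1-\delta\theta(s)\ \text{ for rule (iii)}.\tag{3.6}$$

Thus $\rho\le1-\zeta$. The bound on the step lengths follows from (a), since $1+2\sigma\le4\sigma$ when $\sigma\ge\frac12$. $\square$

For large $\sigma$, the guaranteed decrease $1-\rho$ is about $4\zeta$ under rule (i), and about $2\zeta$ under the other two rules. A few misprints in the displayed formulas of [3] are recorded at the end of Section 5.

## 4. Asymptotic Rates of Convergence.

Let $\bar\sigma\le\sigma$ be the coupling constant computed from the Hessian of $L$ at the single point $(\bar u,\bar v)$. Rules (i) and (iii) make no use of the value of $\sigma$, so they benefit from this smaller constant.

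**Theorem 4.1** (asymptotic rates for rules (i) and (iii)). *Let Assumption 2.1 hold, and suppose that the algorithm uses rule (i) or (iii) and never stops. Put $\bar\rho=\rho(\bar\sigma)$. Under either update scheme,*

$$\limsup_{\nu\to\infty}\frac{f(u^{\nu+1})-\ell}{f(u^\nu)-\ell}\le\bar\rho,\qquad\limsup_{\nu\to\infty}\frac{\ell-g(v^{\nu+1})}{\ell-g(v^\nu)}\le\bar\rho .$$

*Under scheme 2, also $\limsup_{\nu\to\infty}\varepsilon_{\nu+1}/\varepsilon_\nu\le\bar\rho/(2-\bar\rho)$.*

*Proof.* The denominators are positive, since otherwise $u^\nu=\bar u$ or $v^\nu=\bar v$, and Step 1 stops the algorithm.

The mappings $F$ and $G$ are Lipschitz, by a standard perturbation argument (cf. [8, Section 4.4]). Indeed, for any $u,x\in U$, (2.3) with $v=F(u)$ and $y=F(x)$ combines with (2.2) to give $b\|y-v\|^2\le M\|x-u\|\,\|y-v\|$. The case of $G$ is symmetric.

For $r>0$, let $U_r$ and $V_r$ be the intersections of $U$ and $V$ with the closed balls of radius $r$ about $\bar u$ and $\bar v$. Let $\sigma_r$ be the coupling constant of the problem restricted to $U_r\times V_r$. By Theorem 3.3(d), $u^\nu\to\bar u$, and therefore $G(F(u^\nu))\to\bar u$. So for all large $\nu$ the segment $S=[u^\nu,G(F(u^\nu))]$ lies in $U_r$, and $F(S)$ lies in $V_r$. The restriction then changes neither $f,F$ on $S$ nor $g,G$ at $F(u^\nu)$. Lemma 3.1 for the restricted problem thus gives (3.1) at $u=u^\nu$ with $\sigma_r$ in place of $\sigma$. The same holds on the dual side.

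For rules (i) and (iii), the proof of Theorem 3.3 uses $\sigma$ only through (3.1). Hence (b) and (c) hold with $\rho(\sigma_r)$ for all large $\nu$. Finally let $r\downarrow0$. Then $\sigma_r\downarrow\bar\sigma$ by continuity of the Hessian, and the function $\rho(\cdot)$ is continuous from the right. $\square$

In view of (3.6), this contains Theorems 4.1 and 4.2 of [3].

## 5. Minimax Problems with Linear Cross Terms.

Section 3 uses only the continuity of $L$, inequality (2.1) with its symmetric counterpart, and (2.3). Theorem 3.3 therefore also holds for

$$L(u,v)=\varphi(u)-\psi(v)-v\cdot Ru,\qquad M=\|R\|,$$

whenever $\varphi$ and $\psi$ are continuous on $U$ and $V$ and strongly convex with moduli $a$ and $b$. They need not be differentiable.

**Example.** Let $U=V=\mathbb R$ and $L(u,v)=\frac12u^2-\frac12v^2+\sqrt\sigma\,uv$. Then

$$F(u)=\sqrt\sigma\,u,\qquad G(v)=-\sqrt\sigma\,v,\qquad f(u)=\tfrac{1+\sigma}2u^2,\qquad g(v)=-\tfrac{1+\sigma}2v^2 .$$

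For every $x$,
$$f(x)-g(F(u))\ge\sigma f(u)=\frac{\sigma}{1+\sigma}\big(f(u)-g(F(u))\big).$$
So the least factor furnished by Lemma 3.1 cannot be lowered. We make no such claim for the rates of the full algorithm, whose feedback step may gain more.

**Remark** (misprints in [3]). The ratios of [3] are given first in closed form, and these are the statements recovered above. In the June 1993 text they are then expanded into cases, with two slips.

* In (3.35), (3.36), (4.9) and (4.10) of [3], the factor $\delta/2$ should be $1-\delta/2$. The printed version fails in the example with $0<\sigma<\frac12$, $\delta<2\sigma^3$ and $u^0=v^0=1$. There PDSD–1(iii) takes unit steps and gives $|u^\nu|=|v^\nu|=\sigma^{3\nu/2}$, so the errors in $f$ and $g$ fall by exactly the factor $\sigma^3$.
* In (3.38) and (4.11) of [3], the factor $1-1/(2\delta s+0.5)$, where $s$ is $\sigma$ or $\bar\sigma$, should be $1-1/(2s/\delta+0.5)$. The printed version is negative when $\delta s<\frac14$.

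In addition, the norms in (3.37) of [3] should be squared, $g(u^0)$ stands for $g(v^0)$ throughout, and Theorem 4.2(b) there concerns PDSD–2(iii).
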